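# From coalescence of pseudospectra to an eigenvalue of prespecified algebraic multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W_r(A)$ be the two-norm distance from a complex $n\times n$ matrix $A$ to the matrices with an eigenvalue of algebraic multiplicity at least $r$. Let $c_r(A)$ be the level at which a component of the pseudospectrum first contains $r$ eigenvalues. It is known that $c_r\le W_r$, with equality for $r=2$. We prove the converse $W_r(A)\le C\|A\|^{1-2/r}c_r(A)^{2/r}$ for $2\le r\le n$. For $r\ge3$ and $W_r(A)>0$ we also split the spectrum into groups of fewer than $r$ eigenvalues whose spectral projectors have norm at most $C(\|A\|/W_r(A))^{(r-1)/2}$. Both exponents are optimal. The constants depend on $n$ and are not explicit. With the weaker exponent $1/r$, the first bound holds with the constant 14 in every dimension.

**Mathematics Subject Classification** 15A18 · 15A60 · 65F15 · 65F35

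## 1 Introduction

Ruhe [10] and Wilkinson [11] showed that a matrix with an ill-conditioned eigenvalue lies close to a matrix with a double eigenvalue. Higher multiplicities lead to the distance

$$W_r(A)=\inf\{\|E\| : A+E \text{ has an eigenvalue of multiplicity at least } r\},$$

which was discussed by Wilkinson [12]. Mengi [8] characterized it by singular values, under two qualifications on the optimizer. He also compared it numerically with the pseudospectra $\Lambda_\epsilon(A)=\{z:\sigma_{\min}(A-zI)<\epsilon\}$, that is, with

$$c_r(A)=\inf\{\epsilon>0 : \text{a component of }\Lambda_\epsilon(A)\text{ contains at least } r \text{ eigenvalues}\}.$$

Continuity of eigenvalues gives $c_r(A)\le W_r(A)$; see Gracia [3, Corollary 22]. Alam and Bora [1] proved that $c_2(A)=W_2(A)$; see also [2] and the survey [9]. For $r=3$, Mengi [8, Sect. 4.1] found that the inequality is usually strict: a perturbation that brings one eigenvalue to the point of coalescence need not bring the others.

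This observation raises a question that does not seem to have been asked. *If $r$ eigenvalues share a component of $\Lambda_\epsilon(A)$, how large a perturbation may be needed to make them, or some other $r$ eigenvalues, coincide?* In fixed dimension the Łojasiewicz inequality gives some power of $\epsilon$, but it does not say which. We show that the answer is $\epsilon^{2/r}$, whatever the dimension:

$$c_r(A)\le W_r(A)\le C(n)\,\|A\|^{1-2/r}\,c_r(A)^{2/r}. \tag{1.1}$$

No genericity assumption is made.

Section 2 proves a resolvent bound in terms of $W_r(A)$. Section 3 deduces (1.1) and a version of the Ruhe–Wilkinson theorem for groups of eigenvalues, and adds a weaker bound with an absolute constant. Section 4 shows that the exponents in the first two results are optimal.

Throughout, $2\le r\le n$, $\|\cdot\|$ is the two-norm, and eigenvalues are counted with algebraic multiplicity. We write $R_B(z)=(zI-B)^{-1}$ and $\chi_B(z)=\det(zI-B)$. The space of complex polynomials of degree at most $k$ is $\mathcal P_k$.

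## 2 A resolvent bound in terms of $W_r(A)$

Let $d_1\le\dots\le d_n$ be the distances from $z$ to the eigenvalues of the matrix under consideration. Changing $r$ diagonal entries of a Schur form shows that $W_r(A)\le d_r$ for every $z$. Also $W_r(A)\le\|A\|$.

**Theorem 2.1** *Let $\alpha=1$ or $1<\alpha<2r-3$. There is a constant $C=C(n,r,\alpha)$ such that, if $\|A\|\le1$, $W_r(A)>0$ and $|z|\le3$ is not an eigenvalue, then*

$$\|R_A(z)\|\le C\,W_r(A)^{-(\alpha+1)/2}\,\frac{d_r^{\,\alpha}}{d_1\cdots d_{r-1}}. \tag{2.1}$$

The admissible exponents are closed under averaging, by taking geometric means. We may therefore assume that **$\alpha=1$ or $\alpha$ is irrational**.

We argue by contradiction. Rescaling at a nearly worst point, as in Zalcman's lemma [13], produces rational functions that obey (2.1) under all small perturbations. We then move their poles by feedback, as in pole assignment [6], until the bound forces a rational function to grow like an impossible power.

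### 2.1 Rescaling

Put $\gamma=(\alpha+1)/2\in[1,r-1]$ and

$$\Phi(B,z)=\frac{\|\operatorname{adj}(zI-B)\|}{d_r^{\,\alpha}\,d_rd_{r+1}\cdots d_n}=\|R_B(z)\|\,\frac{d_1\cdots d_{r-1}}{d_r^{\,\alpha}}.$$

This function is continuous where $d_r>0$. Suppose that $\Phi(A_\nu,z_\nu)W_\nu^\gamma\to\infty$, where $\|A_\nu\|\le1$, $|z_\nu|\le3$ and $W_\nu=W_r(A_\nu)>0$. Let $(B_\nu,\zeta_\nu)$ maximize

$$\Phi(B,z)\,(W_\nu/2-\|B-A_\nu\|)^\gamma\qquad\text{over }\ \|B-A_\nu\|\le W_\nu/2,\ \ |z|\le3 .$$

Put $\Phi_\nu=\Phi(B_\nu,\zeta_\nu)$ and $2w_\nu=W_\nu/2-\|B_\nu-A_\nu\|$. Then $\Phi_\nu w_\nu^\gamma\to\infty$, and

$$\Phi(B,z)\le2^\gamma\Phi_\nu\qquad\text{for }\|B-B_\nu\|\le w_\nu,\ |z|\le3 .$$

For $|z|>3$ we have $\Phi(B,z)\le(|z|+2)^{r-1}$. So the last inequality holds on any fixed disc once $\nu$ is large.

To avoid repeated passages to subsequences, we work in a nonprincipal ultrapower $\mathbb K$ of $\mathbb C$. Its elements are sequences, and linear algebra holds over it termwise. We write:

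- $a\lesssim b$ if $|a|\le C|b|$ for some real constant $C$;
- $a\asymp b$ if $a\lesssim b\lesssim a$;
- $a\ll b$ if $|a|\le c|b|$ for every real $c>0$.

An element $a\lesssim1$ is *finite*, and $\bar a\in\mathbb C$ denotes its limit along the ultrafilter. Bars never denote conjugation. The limits of the finite eigenvalues of a matrix form its *reduced spectrum*.

For a rational matrix function $F=P/q$ over $\mathbb K$, let $\|F\|_*=\|P\|/\|q\|$, using Euclidean norms of the coefficients. Up to $\asymp$, this does not depend on the representation, is multiplicative on scalar functions, and equals $\|F(z)\|$ for all but finitely many $z\in\mathbb C$. If $\|F\|_*\lesssim1$ we call $F$ finite. It then has a *reduction* $\bar F$, a rational function over $\mathbb C$, obtained by dividing $P$ and $q$ by $\|q\|$ and taking limits. Reduction respects sums and products, and $\bar F\neq0$ exactly when $\|F\|_*\asymp1$.

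Let $d$ be the value of $d_r$ at $(B_\nu,\zeta_\nu)$, so that $w_\nu\le d\le5$. Define, over $\mathbb K$,

$$A=(B_\nu-\zeta_\nu I)/d,\qquad M=1/d,\qquad \omega=w_\nu/d,\qquad \Theta=\Phi(A,0).$$

Then $\|A\|\lesssim M$, $M\gtrsim1$ and $\omega\le1$. Moreover $d_r=1$ at $(A,0)$, and

$$\Phi(B,z)\le2^\gamma\Theta\qquad\text{for }\|B-A\|\le\omega\text{ and finite }z. \tag{2.2}$$

By homogeneity,

$$\Theta=M^{r-2-\alpha}\Phi_\nu\gg\omega^{-1}M^{r-1-\gamma}(1/\omega)^{\gamma-1}.$$

The last two exponents are nonnegative and have sum $r-2$. Hence one of the following cases occurs.

- **Case I:** $\Theta\gg M^{r-2}/\omega$. Put $\eta=M^{r-2}/\Theta$.
- **Case II:** $\Theta\gg\omega^{1-r}$ and $\alpha$ is irrational. Put $\eta=\Theta^{-1/(r-1)}$.

In both cases $\eta\ll\omega\le1$.

At $(A,0)$ we have $d_r\cdots d_n\asymp\|\chi_A\|$. So there are coordinate vectors $u,v$ with $\|v^*R_Au\|_*\gtrsim\Theta$. Call $B$ *admissible* if

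$$\|B-A\|\lesssim\eta,\qquad B\text{ has at least }r\text{ finite eigenvalues},\qquad\|R_Bu\|_*\gtrsim\Theta .$$

The matrix $A$ is admissible. For admissible $B$, (2.2) shows that $R_Bu/\Theta$ is finite. Its reduction $x_B$ is nonzero and satisfies

$$\|x_B(z)\|\le2^\gamma\,\frac{d_r^{\,\alpha}}{d_1\cdots d_{r-1}}\qquad(z\in\mathbb C), \tag{2.3}$$

where the distances are now measured to the reduced spectrum of $B$.

### 2.2 Linear families of perturbations

**Definition 2.2** A *linear family* $(\pi,U,\psi)$ consists of a monic polynomial $\pi$, a space $U\subset\mathcal P_n$ and a polynomial $\psi\ne0$ with the following property. For every $q$ in a Zariski open subset of $\pi+U$ containing $\pi$, there is an admissible $B_q$ such that $\|x_{B_q}\|\ge|\psi/q|$, and the reduced spectrum of $B_q$ consists of the roots of $q$ and a fixed multiset $Z$.

**Theorem 2.3** *Let $(\pi,U,\psi)$ be a linear family.*

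(i) *We have $\pi\notin U$.*

(ii) *If $\deg\pi\ge r$ and $\dim U\ge r-1$, then $\alpha=1$.*

(iii) *Suppose that $\deg\pi\ge r$ and $\dim U=r-1$. Let $\Delta_0$ be the Wronskian of a basis of $U$, and let $\Delta$ be the Wronskian of that basis followed by $\pi$. Then $\psi\Delta_0/\Delta$ is a polynomial of degree one.*

*Proof* If $\pi\in U$, we may take $q=s\pi$ for all but finitely many $s\in\mathbb C$. Letting $s\to0$ contradicts (2.3). This proves (i).

For the rest we may shrink $U$ to dimension $r-1$. By continuity of roots,

$$|\psi(z)/q(z)|\le2^\gamma d_r^{\,\alpha}/(d_1\cdots d_{r-1}) \tag{2.4}$$

for every $q\in\pi+U$ of degree at least $r$, with distances measured to $Z$ and the roots of $q$.

The space $\mathbb C\pi\oplus U$ has a basis with degrees $n_1<\dots<n_r$, where $n_r\ge r$. Thus $\deg\Delta=\sum_i(n_i-i+1)\ge1$.

Let $\mu\notin Z$ be a point where $\Delta_0\Delta\Delta'\neq0$. There is a unique $q\in\pi+U$ of the form $(z-\mu)^{r-1}\tilde q(z)$. Cramer's rule gives

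$$q^{(r-1)}(\mu)=\frac{\Delta(\mu)}{\Delta_0(\mu)},\qquad q^{(r)}(\mu)=\frac{\Delta'(\mu)}{\Delta_0(\mu)} .$$

Hence $\tilde q'/\tilde q=\Delta'/(r\Delta)$ at $\mu$, and $\tilde q$ has a root within $nr|\Delta(\mu)/\Delta'(\mu)|$ of $\mu$. Multiply (2.4) by $|z-\mu|^{r-1}$ and let $z\to\mu$. For $F=\psi\Delta_0/\Delta$ we obtain

$$|F(\mu)|\le C\,|\Delta(\mu)/\Delta'(\mu)|^\alpha .$$

So $F$ vanishes to order at least $\alpha$ at each zero of $\Delta$, and is therefore a nonzero polynomial. Letting $\mu\to\infty$ shows that $\deg F\le\alpha$. Thus $\deg F=\alpha$, which forces $\alpha=1$. □

This already rules out Case I. Let $\pi$ be the monic polynomial whose roots are the reduced spectrum of $A$, and write $v^*x_A=\psi/\pi$. For $a\in\mathcal P_{r-2}$ put

$$B=A+uv^*a(A)/\Theta .$$

Then $\|B-A\|\lesssim\eta$. With $h=1-v^*a(A)R_Au/\Theta$, we have $\chi_B=h\chi_A$ and $R_Bu=R_Au/h$. The difference $(a(A)-a(z))R_A(z)$ is a polynomial in $z$ with coefficients $\lesssim M^{r-2}\ll\Theta$. Hence $\bar h=1-a\psi/\pi$.

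It follows that $(\pi,\psi\mathcal P_{r-2},\psi)$ is a linear family; the open set is given by $\deg q\ge r$. For this family,

$$\psi\Delta_0/\Delta=1/(\pi/\psi)^{(r-1)} .$$

By Theorem 2.3(iii), the derivative of a rational function has a simple pole, which is impossible.

From now on we are in Case II, so $\alpha$ is irrational and $\Theta=\eta^{1-r}$.

### 2.3 Construction of perturbations

Let $N$ be the largest number of finite eigenvalues of an admissible matrix. A *configuration* is a pair $(B,H)$, where $B$ is admissible with $N$ finite eigenvalues and $H$ is a $B$-invariant subspace containing $u$. Its *size* $k$ is the number of finite eigenvalues of $B|_H$. Its *trace* $\tau$ is the sum of their limits.

A perturbation with range in $H$ keeps $H$ invariant and does not change the map induced on $\mathbb K^n/H$.

Given a configuration, let $S\subset H$ be the invariant subspace of the $k$ finite eigenvalues. Let $\pi$ be the reduction of $\chi_{B|_S}$. We use the following observation twice.

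(∗) *Let $w\in S$, let $\ell$ be a row vector with $\ell w=0$, and suppose that $\theta=\ell R_Bw$ is finite. Then $\pi\bar\theta\in\mathcal P_{k-2}$. Passing to $B+w\ell$ changes neither $k$, nor $\tau$, nor the total number of finite eigenvalues.*

Indeed, $\theta\chi_{B|_S}$ is a polynomial of degree at most $k-2$ with finite coefficients. The new characteristic polynomial on $S$ is $(1-\theta)\chi_{B|_S}$, and the map induced on $\mathbb K^n/S$ is unchanged.

The singular value decomposition of the coefficient matrix of $\operatorname{adj}(zI-B)u/\|\chi_B\|$ gives

$$R_Bu=\sum_i\delta_if_i(z)e_i,\qquad\delta_1\ge\delta_2\ge\dots\ge0 .$$

Here the $e_i$ are orthonormal, and the $f_i$ are finite with linearly independent reductions. Also $\delta_1\asymp\Theta=\eta^{1-r}$.

Consider all configurations $(B',H)$ of size $k$ and trace $\tau$ for which $B'-B$ has range in $H$. Let $p\le r-1$ be the largest index such that one of them has

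$$\delta_p\gtrsim\eta^{p-r},$$

and replace $B$ by that matrix. Let $L$ be the matrix with rows $\ell_i=(\delta_p/\delta_i)e_i^*$, $i=1,\dots,p$. Then $\|L\|\le1$ and $LR_Bu=\delta_pf$, where $f=(f_1,\dots,f_p)^T$.

**Lemma 2.4** *If $p<r-1$, then $\|LR_Bw\|_*\gg\|w\|/\eta$ for every nonzero $w\in S\cap\ker L$.*

*Proof* Suppose that a unit vector $w\in S\cap\ker L$ has $\|LR_Bw\|_*\lesssim1/\eta$. By the maximality of $p$,

$$\|w^*R_Bu\|_*\lesssim\delta_{p+1}\ll\eta\delta_p .$$

The function $h=w^*R_Bw$ is a monic polynomial of degree $k-1$ divided by $\chi_{B|_S}$. Hence $\kappa=\|h\|_*\gtrsim1$, and the reduction $h_0$ of $h/\kappa$ is nonzero and vanishes at infinity. A nonzero finite-dimensional space of rational functions cannot be invariant under multiplication by a nonconstant function. So there is $j\le p$ with

$$h_0\bar f_j\notin\operatorname{span}\{\bar f_1,\dots,\bar f_p\}.$$

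For $c\in\mathbb C$ put $B'=B+c\eta w\ell_j$ and $\theta=\eta\ell_jR_Bw$. The Sherman–Morrison formula gives

$$(1-c\theta)R_{B'}u=(1-c\theta)R_Bu+c\eta\delta_pf_jR_Bw .$$

Apply the rows $e_i^*/\delta_i=\ell_i/\delta_p$ for $i\le p$, and the row $w^*/(\eta\delta_p\kappa)$. The results are finite, with reductions

$$\bar f_i+c\left(\bar f_j\,\overline{\eta\ell_iR_Bw}-\bar\theta\bar f_i\right)\quad(i\le p),\qquad\qquad c\,h_0\bar f_j .$$

These $p+1$ functions are linearly independent for small $c\ne0$. Since $e_1,\dots,e_p,w$ are orthonormal, the singular values belonging to $B'$ satisfy $\delta_1'\gtrsim\delta_1$ and $\delta'_{p+1}\gtrsim\eta\delta_p$. By (∗), $(B',H)$ is a configuration of size $k$ and trace $\tau$. This contradicts the maximality of $p$. □

The next result says that either one eigenvalue can be placed and split off at no cost, or a large linear family is available.

**Theorem 2.5** *For a configuration $(B,H)$ of size $k\ge1$ and trace $\tau$, one of the following holds. In both statements the perturbations of $B$ have range in $H$.*

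(i) *For all but finitely many $z_0\in\mathbb C$ there is a configuration $(B',H')$ of size $k-1$ and trace $\tau-z_0$. Here $H'$ is a hyperplane of $H$, and $B'$ acts on $H/H'$ as $z_0$.*

(ii) *There is a linear family $(\pi,U,\psi)$ in which $\pi$ has degree $k$ and root sum $\tau$, and the roots of $q$ form the reduced spectrum of $B_q|_H$. Moreover,*

$$\dim U\ge\min(k,r-1)\qquad\text{or}\qquad\mathbb C\pi\oplus U=\mathbb C\pi\oplus\mathcal P_{k-2}.$$

*Proof* Choose $B$, $p$ and $L$ as above. We first define a matrix $Y$ with $m$ columns in $H$ and $\|Y\|\lesssim\eta$, and we put $G=LR_BY$.

- If $p\ge\min(k,r-1)$, take $m=1$ and $Y=u/\delta_p$. Then $G=f$.
- Otherwise $S\cap\ker L$ has dimension $m\ge k-p\geq1$, and $w\mapsto LR_Bw$ is injective on it by Lemma 2.4. Choose a basis $Y=[w_1,\dots,w_m]$ for which the numerators of the columns of $G$ over $\chi_B/\|\chi_B\|$ are orthonormal. Then $G$ is finite, and the columns of $\bar G$ are linearly independent over $\mathbb C$. Lemma 2.4 gives $\|Y\|\ll\eta$. By (∗), the entries of $\pi\bar G$ lie in $\mathcal P_{k-2}$.

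Put $g_j=G_{1j}/f_1$ and $\Sigma=G-fg^T$. The first row of $\Sigma$ is zero. In the first of the two situations, $g=1$ and $\Sigma=0$.

*Suppose that an entry $\sigma=\Sigma_{ij}$ has nonconstant reduction.* For all but finitely many $z_0\in\mathbb C$, the number $\rho=f_i(z_0)/f_1(z_0)$ is finite, $\sigma(z_0)\asymp1$, and $z_0$ is not an eigenvalue. Put

$$\ell=\ell_i-\rho\ell_1,\qquad y=\ell R_B(z_0),\qquad B'=B+w_j\ell/\sigma(z_0).$$

Then $yu=0$ and $yw_j=\sigma(z_0)$, whence $yB'=z_0y$. So $H'=H\cap\ker y$ is a $B'$-invariant hyperplane of $H$ containing $u$. By (∗), the size and trace on $H$ are preserved. Finally, the Sherman–Morrison formula gives

$$\left(1-\frac{\ell R_Bw_j}{\sigma(z_0)}\right)e_1^*R_{B'}u=\delta_1f_1\left(1-\frac{\sigma}{\sigma(z_0)}\right).$$

Both brackets have nonzero reductions, so $B'$ is admissible. This proves (i).

*Suppose instead that $\bar\Sigma$ is a constant matrix $D$.* For $K\in\mathbb C^{m\times p}$ put $B'=B+YKL$. Then

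$$\chi_{B'}=\chi_B\det(I-GK),\qquad LR_{B'}u=\delta_p(I-GK)^{-1}f .$$

Given $\tilde K$ with $\det(I+\tilde KD)\ne0$, choose $K=(I+\tilde KD)^{-1}\tilde K$. Then $I-DK$ is invertible and

$$I-\bar GK=(I-\bar f\bar g^T\tilde K)(I-DK).$$

Put $\varphi=\bar g^T\tilde K\bar f$, and suppose that $\varphi\neq1$. The reduced determinant is a nonzero multiple of $1-\varphi$. Since the first row of $D$ is zero, the first entry of $(I-\bar GK)^{-1}\bar f$ is $\bar f_1/(1-\varphi)$.

We therefore obtain a linear family with

$$U=\pi\cdot\operatorname{span}\{\bar f_i\bar g_j\},\qquad\psi=\overline{(\delta_1/\Theta)}\,\pi\bar f_1,\qquad q=\pi(1-\varphi).$$

These are polynomials because $u$ and the columns of $Y$ lie in $H$, and $\bar f_i\bar g_j=\bar G_{ij}-D_{ij}$. To define the open set, let $\tilde K$ depend linearly on $\varphi$, and require $\det(I+\tilde KD)\ne0$ and $\deg q\ge k$.

In the first situation $\dim U=p\ge\min(k,r-1)$.

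In the second, the $\bar g_j$ are linearly independent. Indeed, a relation among them would make the corresponding combination of the columns of $\bar G$ constant, and hence zero, since $\bar G$ vanishes at infinity. Choose bases of $\operatorname{span}\{\bar f_i\}$ and of $\operatorname{span}\{\bar g_j\}$, each with distinct orders at infinity. Their products have at least $p+m-1$ distinct orders, so

$$\dim U\ge p+m-1\ge k-1 .$$

On the other hand $U\subset\mathbb C\pi\oplus\mathcal P_{k-2}$, a space of dimension $k$, and $\pi\notin U$ by Theorem 2.3(i). This proves (ii). □

**Corollary 2.6** *There are $\tau\in\mathbb C$ and a Zariski dense subset of the hyperplane $z_1+\dots+z_r=\tau$ with the following property. For each of its points, there is an admissible $B$ whose reduced spectrum contains $z_1,\dots,z_r$ and for which $x_B(z)\prod_l(z-z_l)$ is a polynomial.*

*Proof* If $k\ge r$, alternative (ii) gives $\dim U\ge r-1$. This is excluded by Theorem 2.3(ii), since $\alpha$ is irrational. Starting from $H=\mathbb K^n$ and applying (i) repeatedly, we therefore reach a configuration of size $r$.

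We claim the following for every configuration of size $1\le k\le r$ and trace $\tau$. The reduced spectra of $B'|_H$, where $B'$ is admissible and $B'-B$ has range in $H$, are Zariski dense among the $k$-tuples with sum $\tau$.

The claim is trivial for $k=1$. Under (i), it follows from the claim for $k-1$, applied for each $z_0$.

Under (ii) we have $k<r$, and the maximality of $N$ gives $U\subset\mathcal P_k$. So $\mathbb C\pi\oplus U$ is either $\mathcal P_k$ or $\mathbb C\pi\oplus\mathcal P_{k-2}$. Every monic polynomial of degree $k$ near $\pi$ with root sum $\tau$ is then a multiple of some $q\in\pi+U$ near $\pi$. This proves the claim.

Take $k=r$. Since $u\in H$, the denominator of $R_{B'}u$ divides $\chi_{B'|_H}$, and the corollary follows. □

### 2.4 Completion of the proof

The field $\mathbb K$ is algebraically closed. Its finite elements form a valuation ring with residue field $\mathbb C$. We use the following standard consequence of quantifier elimination [4, Proposition 2.1.3].

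> In an algebraically closed nontrivially valued field, every subset of a power of the residue field that is first-order definable with parameters is constructible.

Here constructible means a finite Boolean combination of algebraic sets. In particular, the pairs

$$\left(\overline{t\chi_B},\ \overline{t\operatorname{adj}(zI-B)u/\Theta}\right)$$

form a constructible set, as $t\in\mathbb K$ and $B$ vary subject to the finiteness of $(B-A)/\eta$ and of both entries. The admissible matrices correspond to the pairs whose first entry has degree at least $r$ and whose second entry is nonzero. The quotient of the entries is then $x_B$.

Fix indices $i$ and $j$. Consider the tuples $(z_1,\dots,z_r,b)$ with $\sum z_l=\tau$ such that some $B$ has the property in Corollary 2.6, and $b\ne0$ is the coefficient of $(z-\tau/r)^j$ in the $i$th entry of $x_B\prod_l(z-z_l)$. By Chevalley's theorem they form a constructible set.

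For some $i$ and $j$, its projection is dense in the hyperplane. The projection then contains all but finitely many points of a line

$$z_l=\tau/r+sa_l,\qquad\max_l|a_l|=1 .$$

For such a point with $s\ne0$, choose a circle about $\tau/r$, of radius between $2|s|$ and $3|s|$, at distance at least $|s|/(2n+2)$ from the reduced spectrum. On this circle $d_r\le4|s|$. By (2.3), the polynomial $x_B\prod_l(z-z_l)$ is bounded there by $C|s|^{\alpha+1}$. Cauchy's estimate gives

$$0<|b|\le C|s|^{\alpha+1-j},$$

with $C$ independent of $s$ and $B$.

The pairs $(s,b)$ form a constructible set that projects onto a cofinite subset of $\mathbb C$. It therefore contains all but finitely many points of an irreducible curve of some degree $e\ge1$ in $b$. The product of the $e$ values of $b$ above $s$ is a nonzero rational function of $s$, bounded by $C^e|s|^{e(\alpha+1-j)}$.

Such a function must be a monomial of degree $e(\alpha+1-j)$. But this number is irrational. The contradiction proves Theorem 2.1. □

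## 3 Pseudospectra and spectral projectors

### 3.1 The optimal bounds

Suppose that $\|A\|=1$ and $W=W_r(A)>0$. For $t\ge0$, join two eigenvalues if their distance is at most $t$, and call the connected components *$t$-clusters*. Any two clusters are nested or disjoint, and each $0$-cluster has fewer than $r$ members. So the maximal clusters with fewer than $r$ members partition the spectrum. We call them *groups*.

Let $\rho\le2$ be the distance from a group to the other eigenvalues. By maximality, the $\rho$-cluster containing the group has at least $r$ members. Each member of the group therefore has $r$ eigenvalues within distance $(r-1)\rho$.

Let $\Gamma$ be the boundary of the $\rho/2$-neighbourhood of the group. It separates the group from the rest of the spectrum, and its length is at most $\pi r\rho$. On $\Gamma$ we have $|z|\le2$ and $\rho/2\le d_1\le d_r\le r\rho$. Theorem 2.1 gives

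$$\|R_A(z)\|\le C\,W^{-(\alpha+1)/2}\rho^{\,\alpha-r+1}\qquad(z\in\Gamma). \tag{3.1}$$

**Theorem 3.1** *There is a constant $C$, depending only on $n$, such that for $2\le r\le n$ and every $A\in\mathbb C^{n\times n}$,*

$$c_r(A)\le W_r(A)\le C\,\|A\|^{1-2/r}c_r(A)^{2/r}.$$

*Proof* The first inequality is known [3]. For the second we may assume that $\|A\|=1$ and $W>0$. If $\epsilon>c_r(A)$, some component of $\Lambda_\epsilon(A)$ contains eigenvalues from two groups. It therefore meets one of the contours $\Gamma$. Taking $\alpha=r-1$ in (3.1) gives $1/\epsilon\le CW^{-r/2}$. □

**Theorem 3.2** *Let $3\le r\le n$ and $W_r(A)>0$. The spectrum of $A$ splits into groups of fewer than $r$ eigenvalues whose spectral projectors satisfy*

$$\|P\|\le C\left(\frac{\|A\|}{W_r(A)}\right)^{(r-1)/2},$$

*where $C$ depends only on $n$.*

*Proof* Scale to $\|A\|=1$, take $\alpha=r-2$ in (3.1), and integrate the resolvent over $\Gamma$. □

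### 3.2 A bound with an absolute constant

The preceding constants come from a proof by contradiction. At half the optimal exponent there is a direct argument.

**Theorem 3.3** *For $2\le r\le n$ and every $A\in\mathbb C^{n\times n}$,*

$$W_r(A)\le14\,\|A\|^{1-1/r}c_r(A)^{1/r}.$$

*Proof* Let $\|A\|=1$, $\epsilon>c_r(A)$, $t=\epsilon^{1/r}$ and $m=r-1$. We show that $W_r(A)\le14t$, and we may assume that $t<1/14$.

Let $\lambda$ be an eigenvalue in a component of $\Lambda_\epsilon(A)$ that contains at least $r$ eigenvalues. If the component lies within $12t$ of $\lambda$, then $W_r(A)\le12t$. Otherwise it contains points $z_0,\dots,z_m$ with $|z_j-\lambda|=12tj/m$. Choose unit vectors $x_j$ with $\|(A-z_jI)x_j\|\le\epsilon$, and let $X=[x_0,\dots,x_m]$.

Put $a=2+\epsilon$ and $p_i(z)=\prod_{j\ne i}(z-z_j)$. All the numbers $\|A-z_jI\|$ and $|z_i-z_j|$ are at most $a$. Hence

$$\|p_i(A)\|\le a^m,\qquad\|p_i(A)x_j-p_i(z_j)x_j\|\le ma^{m-1}\epsilon .$$

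Also $|p_i(z_i)|\ge(12t/m)^m\,i!\,(m-i)!$, so that $\sum_i1/|p_i(z_i)|\le(2\mathrm e/(12t))^m$. Apply $p_i(A)$ to $Xc$, divide by $|p_i(z_i)|$, and sum over $i$. Since $2\mathrm ea<11$, we obtain

$$\|c\|_1\le(11/12)^mt^{-m}\left(\|Xc\|+m\epsilon\|c\|_1/2\right).$$

Now $m(11/12)^m<5$ and $t^{-m}\epsilon=t<1/14$. Therefore $\|c\|_1\le2t^{-m}\|Xc\|$.

Define $E$ by $Ex_j=-(A-z_jI)x_j$, and let it vanish on the orthogonal complement of the range of $X$. Then $\|E\|\le2t$, and $A+E$ has $r$ eigenvalues within $12t$ of $\lambda$. Thus $W_r(A)\le14t$. □

### 3.3 Comparison with earlier results

- For $r=2$, Theorem 3.1 is the Alam–Bora theorem [1] up to a constant. For $r\ge3$ we know of no earlier upper bound for $W_r$ in terms of $c_r$ with a specified exponent.
- The closest predecessor of Theorem 3.2 is due to Kahan [5]. For an eigenvalue of multiplicity exactly $r-1$ with a large projector $P$, he obtained a bound of order $\|A\|\,\|P\|^{-1/(r-1)}$ on $W_r(A)$, with an explicit constant. When $W_r(A)>0$, such an eigenvalue is a group by itself. So for $r\ge3$, Theorem 3.2 gives $W_r(A)\le C\|A\|\,\|P\|^{-2/(r-1)}$. It doubles the exponent and also applies to clusters of distinct eigenvalues.
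- The singular value formula in [8] and the optimization method in [7] are aimed at computing distances for a given matrix. The present bounds use only the ordinary pseudospectra or the spectral projectors, and need neither of the qualifications in [8].

## 4 Sharpness of the exponents

Perturbed bidiagonal matrices, long used by Wilkinson, attain both exponents. Let $J$ be the nilpotent Jordan block of size $r$, and let $a_1,\dots,a_r\in[0,1]$ be distinct. For small $t>0$ put

$$A_t=\bigl(J+t\operatorname{diag}(a_1,\dots,a_r)\bigr)\oplus\operatorname{diag}(1,2,\dots,n-r).$$

The norms $\|A_t\|$ stay between two positive constants.

For $B$ near $A_0$, let $\mu_1,\dots,\mu_r$ be the eigenvalues near zero. The function

$$Q(B)=\sum_{i<j}(\mu_i-\mu_j)^2$$

is holomorphic, and hence Lipschitz, near $A_0$. It vanishes whenever $B$ has an $r$-fold eigenvalue, because the other eigenvalues are simple. Since $Q(A_t)$ is a positive multiple of $t^2$,

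$$W_r(A_t)\ge ct^2 .$$

The $(1,r)$ entry of the resolvent of $A_t$ is $1/\prod_i(z-ta_i)$. Its modulus is at least $t^{-r}$ on the segment $[0,t]$, which contains $r$ eigenvalues. Hence

$$c_r(A_t)\le t^r .$$

So for every $n\ge r$, the exponent $2/r$ in Theorem 3.1 cannot be increased. In particular $W_r/c_r$ is unbounded for $r\ge3$.

Next take any set of fewer than $r$ eigenvalues that contains $ta_1$, and let $I$ index those of the $ta_i$ that it contains. The $(1,r)$ entry of its spectral projector is

$$t^{1-r}\sum_{i\in I}\ \prod_{j\ne i}(a_i-a_j)^{-1}.$$

As a function of $a$, the sum has a pole along $a_1=a_j$ for $j\notin I$. For generic $a$ it is therefore nonzero for all such $I$. Every such projector then has norm at least $c\,t^{1-r}\ge c'\,W_r(A_t)^{-(r-1)/2}$. So the exponent in Theorem 3.2 cannot be decreased.

## 5 Conclusion

For a matrix of norm one and fixed size, the level at which $r$ eigenvalues first share a pseudospectral component confines $W_r(A)$ between $c_r(A)$ and a constant multiple of $c_r(A)^{2/r}$. For $r\ge3$, the same distance controls, with the optimal exponent, the conditioning of a block diagonalization with blocks of size less than $r$.

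The exponents do not depend on $n$, but our constants do. Whether Theorems 3.1 and 3.2 hold with constants depending only on $r$ is not settled here. The only bound we have proved uniformly in $n$ is Theorem 3.3.
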